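# SPARSE POLYNOMIAL INTERPOLATION BY RANDOM DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Mansour's theorem that a sparse multivariate polynomial with integer coefficients can be interpolated, with high probability, in polynomial time in the bit complexity model. The algorithm is given bounds on the sparsity, the degree and the coefficients. It needs only values at roots of unity, with absolute error at most $1/4$.

## 1. Introduction.

We study the recovery of a polynomial $P$ with integer coefficients from approximate values. The algorithm chooses the evaluation points, and is charged for every bit operation. It knows that $P$ has $n$ variables, at most $t$ non-zero terms, coefficients of absolute value at most $L$, and degree less than $d$ in each variable. Rounding up, we take $d\ge 2$ to be a power of two.

Mansour [Man95, Theorem 4.7 and Section 7] showed that a randomized algorithm can find $P$ in time $poly(n,t,\log d,\log L)$, using only $d$-th roots of unity and a logarithmic number of bits of each value. We reprove this result, with both restrictions on the queries. Our algorithm tolerates an absolute error of $1/4$ in every value, and its number of queries does not depend on $L$.

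Mansour's proof builds on [GL89, KM91]. It divides the terms according to the low-order bits of their exponents. It estimates the values of each part by sampling, and then its norm by a second level of sampling. The errors are proportional to the largest coefficient, so the search is repeated at $O(\log L)$ scales. Alon and Mansour [AM95] derandomized the method using sets of small discrepancy.

Garg and Schost [GS09], Iwen [Iwe10], and Giesbrecht and Roche [GR11] instead reduce the exponents modulo small primes. This approach needs an estimate for the supply of primes, a bound on collisions, a way to reassemble exponents from their residues, and a reduction to one variable. It also needs roots of unity of other orders than $d$.

The closest work to ours is the sparse Fourier transform of Kapralov, Velingker and Zandieh [KVZ19]. From it we take the key observation that isolating a part of $P$ doubles the cost of an evaluation only at those bits where the terms actually separate, and the plan of subtracting one term at a time. (That plan is also familiar in learning theory; see [BH19].) To control the cost, they maintain a tree of unfinished parts, select a cheap leaf by Kraft's inequality, and construct a filter for it. Their zero test rests on a restricted isometry theorem. Bringmann et al. [BKM+23] speed this up by backtracking with smaller budgets for the zero tests. Cheraghchi and Lyu [CL26] obtain noise tolerance and far fewer queries on the same tree, by a much longer argument with multiscale tests, supermartingales and least squares.

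Our contribution is a rule that replaces the search: *when the terms separate, follow a random side and halve the sample size.* An evaluation now costs twice as much, so a test costs the same as before. The number of terms is halved on average, so the bound on the error of a test is also the same on average. The averaging identity here is the one behind Knuth's estimator for the size of a tree [Knu75]; we have not seen it used for interpolation. The whole analysis is a second moment estimate and one induction. There is no stored tree, no scaling, no concentration theorem and no number theory, and several variables need no separate argument.

**Remark:** Our subject is the interpolation theorem. The application in [Man95] to $L_2$ approximation of polynomials that are not sparse is not treated here.

Section 2 fixes the notation and the model. Section 3 shows how to find one term, and Section 4 how to find all of them. Section 5 counts the bit operations and concludes with the theorem.

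## 2. Preliminaries.

**Grids:** Logarithms are to base two, and $\omega_k=e^{2\pi i/k}$. Given powers of two $d_1,\dots,d_n\le d$, the corresponding *grid* $G$ consists of the points $(\omega_{d_1}^{k_1},\dots,\omega_{d_n}^{k_n})$ with $0\le k_j<d_j$. A point is represented exactly, by the integers $k_j$. The *height* of $G$ is $\ell=\log|G|$.

A *polynomial on $G$* has integer coefficients and degree less than $d_j$ in $x_j$, for every $j$. Its *terms* are its non-zero summands $a\,x_1^{e_1}\cdots x_n^{e_n}$. Thus $P$ is a polynomial on the grid with all $d_j=d$, whose height is
$$N=n\log d .$$

**Parseval's identity:** Distinct monomials of such degrees are orthonormal under the uniform distribution on $G$, as one sees by summing a geometric series. Hence, for a polynomial $F$ on $G$, the mean of $|F|^2$ over $G$ is the sum of the squares of its coefficients.

**Black boxes:** A *box for $F$ with accuracy $\epsilon$* receives a point of the grid and returns a complex number within $\epsilon$ of the value of $F$ there. Nothing else is assumed about the errors. We are given a box for $P$ with accuracy $1/4$, and a call to this box is a *query*. Since $|P|\le tL$ on the grid, we take its answers to have $O(\log(2tL))$ bits.

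The algorithm builds other boxes from this one. Each of them evaluates an explicit formula, with rounding error at most
$$\eta=\frac{1}{12(N+1)} .$$

## 3. Finding a single term.

Let $F$ be a polynomial on a grid $G$ of height $\ell$. We split $F$ into its even and odd parts, test which of them is non-zero, and continue with only one part. Each such step reveals one bit of an exponent. After $\ell$ steps a constant remains, and it is the coefficient.

### 3.1. The even and odd parts.

Suppose that $\ell\ge1$, and let $j$ be the first index with $d_j>1$. Write $x$ for $x_j$ and $z$ for the other variables. As in the Fast Fourier Transform, define $F_0$ and $F_1$ by
$$F(x,z)=F_0(x^2,z)+x\,F_1(x^2,z).$$
These are polynomials on the grid $G'$ of height $\ell-1$ obtained by halving $d_j$. The terms of $F$ correspond one to one to the terms of the two parts: a term $M$ of $F_b$ gives the term $x^bM(x^2,z)$ of $F$.

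Given a point $(y,z)\in G'$ with $y=\omega_{d_j/2}^k$, put $x=\omega_{d_j}^k$. Both points $(\pm x,z)$ lie in $G$, and for $b\in\{0,1\}$,
$$F_b(y,z)=x^{-b}\,\frac{F(x,z)+(-1)^bF(-x,z)}{2}. \tag{1}$$
If the other part $F_{1-b}$ is zero, then also
$$F_b(y,z)=x^{-b}\,F(x,z). \tag{2}$$

Averaging and multiplying by a root of unity do not increase an error bound. So a box for $F$ with accuracy $\epsilon$ gives a box for $F_b$ with accuracy $\epsilon+\eta$. One call to the new box makes two calls to the old box under (1), and only one under (2).

### 3.2. The zero test.

To *test $F$ with $m$ points*, call its box at $m$ independent uniform points of its grid. Declare $F$ non-zero if some answer has magnitude greater than $1/3$, and zero otherwise. The analysis is the standard second moment argument of Paley and Zygmund.

**LEMMA 3.1.** *If $F$ is a polynomial on a grid, with $s$ terms and a box of accuracy $1/3$, then the test errs with probability at most $s/m$.*

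*Proof.* If $s=0$, no answer exceeds $1/3$ in magnitude. Otherwise let $W$ be the sum of the squares of the coefficients. They are integers, so $W\ge1$. The mean of $|F|^2$ is $W$, and $|F|^2\le sW$ at every point by the Cauchy–Schwarz inequality. Let $p$ be the fraction of points where $|F|>2/3$. Then
$$W\le \tfrac49+psW\le\left(\tfrac49+ps\right)W,$$
so $p\ge 1/(2s)$. One such point in the sample makes the test correct. The error probability is therefore at most $(1-p)^m\le e^{-m/(2s)}\le s/m$, where we used $e^u\ge 2u$. □

### 3.3. The descent.

The procedure $TERM(F,m)$ receives a box for $F$, its grid, and a power of two $m\ge1$.

1. If $\ell=0$, call the box once and return the integer nearest to the real part of the answer.
2. Test $F_0$ and $F_1$ with $m$ points each, using the boxes (1). If both are declared zero, or if $m=1$, return $0$.
3. If only one part $F_b$ is declared non-zero, let $M=TERM(F_b,m)$, using the box (2). If both are, choose $b\in\{0,1\}$ by a fair coin and let $M=TERM(F_b,m/2)$, using the box (1).
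4. Return $x^bM(x^2,z)$.

The procedure *succeeds* if it returns a term of $F$, or if $F=0$ and it returns $0$. Otherwise it *fails*.

**LEMMA 3.2.** *Let $F$ be a polynomial with $s$ terms on a grid of height $\ell$.*

*(a) Whatever the answers, $TERM(F,m)$ calls the box for $F$ at most $m(4\ell+1)$ times.*

*(b) If the box has accuracy $1/3-\ell\eta$, then $TERM(F,m)$ fails with probability at most $\ell s/m$.*

*Proof.* We use induction on $\ell$. For $\ell=0$ there is one call, and $F$ is an integer, which rounding recovers. Let $\ell\ge1$.

(a) The two tests make $4m$ calls. The recursion makes at most $m(4\ell-3)$ calls to the box (2), or at most half that many to the box (1). In both cases this amounts to at most $m(4\ell-3)$ further calls to the box for $F$.

(b) The boxes (1) have accuracy $1/3-(\ell-1)\eta$, so Lemma 3.1 applies to them. Let $F_b$ have $s_b$ terms. The probability that either test errs is at most $(s_0+s_1)/m=s/m$. In particular, if $s=0$ the procedure always returns $0$. If $s\ge1$ and $m=1$ the claimed bound is trivial. So let $s\ge1$ and $m\ge2$.

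Condition on any outcome of Step 2 in which both tests are correct. The recursive call then receives a non-zero $F_b$, with a box of accuracy $1/3-(\ell-1)\eta$, and if it succeeds so does $TERM(F,m)$. When only one part is non-zero, the recursive call fails with probability at most $(\ell-1)s/m$. When both are non-zero, it fails with probability at most
$$\frac12\cdot\frac{(\ell-1)s_0}{m/2}+\frac12\cdot\frac{(\ell-1)s_1}{m/2}=\frac{(\ell-1)s}{m}.$$
Adding $s/m$ for the tests gives the claim. □

## 4. Finding all the terms.

Let $m$ be the least power of two with $m\ge 8Nt^2$. The algorithm starts with $Q=0$, performs the following round $t$ times, and outputs $Q$.

> Run $TERM(P-Q,m)$. Add the result to $Q$, unless its coefficient exceeds $L$ in absolute value.

The box for $P-Q$ makes one query and subtracts the value of the known polynomial $Q$. Its accuracy is $1/4+\eta=1/3-N\eta$, as Lemma 3.2 requires.

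**LEMMA 4.1.** *The algorithm makes $O(t^3N^2)$ queries, and outputs $P$ with probability at least $7/8$.*

*Proof.* By Lemma 3.2(a) there are at most $tm(4N+1)$ queries. Until a round fails, $P-Q$ consists of the terms of $P$ not yet found, and each round moves one of them to $Q$, if any remain. By Lemma 3.2(b), a given round is the first to fail with probability at most $Nt/m\le 1/(8t)$. So with probability at least $7/8$ no round fails, and then $Q=P$ at the end. □

## 5. Precision and running time.

The bounds in this section hold in every run, including those in which a test errs. The polynomial $Q$ is always a sum of at most $t$ terms with coefficients bounded by $L$, so $|P-Q|\le 2tL$ on the grid. Apart from rounding, formulas (1) and (2) never increase the largest magnitude. Hence every answer of every box has magnitude at most $2tL+1$.

To evaluate (1) or (2), or to subtract a value of $Q$, with error at most $\eta$, it therefore suffices to use fixed-point numbers of $B=O(\log(2tLN))$ bits. The value of a monomial at a grid point is a root of unity $\omega_d^k$, where $k$ is found by integer arithmetic modulo $d$. Taylor series give $B$ bits of this root in time $poly(B,\log d)$. So each box does $poly(n,t,\log d,\log L)$ bit operations of its own per call.

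At most $N+1$ layers of boxes lie above the given one, and each call in a layer makes at least one call to the layer below. The total number of calls to these boxes is thus at most $N+1$ times the number of queries. The remaining work consists of drawing points, comparing magnitudes and updating exponents. By Lemma 4.1, a run takes time $poly(n,t,\log d,\log L)$.

Finally, to reduce the error probability to $\delta$, make $r=2\lceil\log(1/\delta)\rceil$ independent runs and take the most frequent output. The probability that at least half of the runs are wrong is at most $2^r8^{-r/2}\le\delta$. This completes the proof of Mansour's theorem, in the following form.

**THEOREM 5.1.** *Let $d\ge2$ be a power of two and $0<\delta\le1/2$. Let $P\in\mathbb Z[x_1,\dots,x_n]$ have at most $t$ terms, degree less than $d$ in each variable, and coefficients of absolute value at most $L$. There is a randomized algorithm which, given $n,t,d,L,\delta$ and a black box that evaluates $P$ at $n$-tuples of $d$-th roots of unity with absolute error at most $1/4$, outputs $P$ with probability at least $1-\delta$. In every run it makes $O(t^3n^2\log^2 d\,\log\frac1\delta)$ adaptive queries and performs $poly(n,t,\log d,\log L,\log\frac1\delta)$ bit operations.*
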